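# Capacity and Error Correction in Nested Neural Networks with Overlapping Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

A nested neural network places $N$ binary neurons in a pattern field of dimension $D\ge2$ and connects them within subnetworks of at most $K$ neighboring sample points. We show that the largest number of states that such a network can retrieve from any $r$ errors, under every asynchronous update order, is

$$2^{\Theta\left(N\min\{1,\,(K/r)^{1/D}\}\right)}.$$

This holds when $K$ exceeds a constant and $r$ is at most a small constant fraction of $N$, all constants depending only on $D$. The networks attaining it have symmetric pairwise synapses. They use thresholds, subnetworks that overlap within a layer, and designed integer weights polynomial in $r$. In particular, subnetworks of fixed size can correct a constant fraction of arbitrarily placed errors while storing $2^{\Theta(N^{1-1/D})}$ patterns.

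## 1 Introduction

A neural memory occupies space, and most of its connections join nearby cells. The damage it must repair need not be evenly spread, and may erase a whole neighborhood. This paper asks how much a locally wired network can store if it must recover from a given number of errors, wherever they fall.

We use the model of Hopfield [1]. The state is $x\in\{-1,+1\}^N$, the synaptic matrix $T$ is symmetric with zero diagonal, and neuron $i$ has a threshold $\theta_i$. An update of neuron $i$ sets

$$x_i=\begin{cases}+1&\text{if }\sum_jT_{ij}x_j\ge\theta_i,\\-1&\text{otherwise.}\end{cases}\tag{1}$$

It never raises the energy

$$E(x)=-\tfrac12x^TTx+\theta^Tx.\tag{2}$$

A *retrieval* is any sequence of single updates in which each neuron occurs infinitely often. An equilibrium $x$ is an *$r$-memory* if every retrieval from every probe within Hamming distance $r$ of $x$ reaches $x$. All neurons are counted in $N$, and any of them may be wrong in the probe.

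Baram [2] introduced nested networks and observed that $M_0$ subpatterns in each subnetwork of size $K$ combine into $M_0^{N/K}$ patterns. For orthogonal subpatterns, his sufficient condition for correction allows fewer than $K/(2M_0)$ errors per subnetwork. Against $r$ arbitrarily placed errors, this requires $K$ of order at least $r$ and yields $O(N/r)$ stored bits. Without geometric restrictions, Hillar and Tran [3] obtained $2^{\Theta(\sqrt N)}$ robust memories, and Fiete, Schwab and Tran [4] obtained an information rate of order $1/\log N$. Chaudhuri and Fiete [5] reached a constant rate with a linear number of correctable errors by wiring the network as an expander graph, which requires long connections in any layout.

The static version of the question has been settled in coding theory. Bravyi, Poulin and Terhal [6] showed that a planar code of distance $d$ with constraints of bounded range holds $O(N/\sqrt d)$ bits, and their argument gives $O(N/d^{1/D})$ in dimension $D$. Baspin [7] and Lin, Wills and Hsieh [8] attained this order by stretching good codes along wires. These results separate the codewords but do not supply a local dynamics that finds them. Related quantum codes have worst-case decoders in the form of external algorithms [9]. Local cellular-automaton decoders have been shown to have thresholds for random errors [10, 11]. To our knowledge, the geometric bound has not previously been attained, for growing $r$ and $D\ge2$, by a locally wired system that corrects worst-case errors itself.

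We show that rule (1) attains it. For sufficiently large $K$ and for $r$ up to a small constant fraction of $N$, the optimal number of stored bits has order $N\min\{1,(K/r)^{1/D}\}$. When $r$ is comparable to $K$, this replaces the order $N/K$ of [2] by $N$. When $K$ is fixed, it allows $r$ to grow linearly with $N$. The upper bound adapts the argument of [6], and the main contribution is the construction.

The construction departs from [2] in three ways. It uses thresholds, as do [1, 3, 5]. Its subnetworks overlap within a layer. Its weights are designed rather than learned, and they grow with $r$. We prove that purely branching structures cannot attain the optimum for fixed $K$ and growing $r$, and that integer weights of bounded spatial range must grow polynomially with $r$.

## 2 Nested Neural Networks

Fix $D\ge2$ and place a neuron at each of the $N=L^D$ points of $\{1,\dots,L\}^D$. Distances in this field are measured in the maximum norm. Choose sampling periods $b_0=1,b_1,b_2,\dots$ with $b_{p+1}\ge2b_p$. *Layer $p$* is a set of at most $N/b_p^D$ neurons. A *subnetwork* of that layer consists of at most $K$ of its neurons, any two within distance $K^{1/D}b_p$.

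A network is *nested with subnetwork size $K$* if $T_{ij}=0$ whenever $i$ and $j$ share no subnetwork. Its *nesting degree* is the largest number of subnetworks containing one neuron. This is the rectangular structure of [2], except that subnetworks of the same layer may overlap. Let $M$ denote the number of $r$-memories, where $r$ is a positive integer.

**Theorem.** *For every $D\ge2$ there are positive constants $c,C,K_0$ with the following properties.*

*(i) Every nested network with subnetwork size $K$ satisfies*

$$\log_2M\le8DN\min\{1,(K/r)^{1/D}\}.$$

*(ii) If $K\ge K_0$ and $r\le cN$, some nested network with subnetwork size $K$ satisfies*

$$\log_2M\ge cN\min\{1,(K/r)^{1/D}\}.$$

*Its subnetworks lie in the lowest layer and its nesting degree is at most $D+1$. Each neuron has at most $C$ connections. The weights and thresholds are integers of magnitude at most $Cr^4$.*

As in [7, 8], each bit of an expander code will be spread over a long register. The difficulty is that a few errors can falsify the messages reaching a register, and an unfavorable update order can delay their correction until the whole register has been overwritten. The network must therefore verify its messages anew for each small change of a register. It must do so while lowering its energy, even if the verifying mechanism is itself corrupted.

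## 3 Storage and Retrieval

Section 3.1 proves part (i) of the theorem. Sections 3.2 and 3.3 show how neurons can execute local rules and enforce priorities among them. Section 3.4 specifies the rules of the memory, and Section 3.5 places it in the field, proving part (ii). Implied constants depend at most on $D$.

### 3.1 Limits on Storage

Suppose that the field is partitioned into cells of at most $r$ neurons. Call a neuron *exposed* if it is connected to another cell. Suppose that two distinct $r$-memories $x,x'$ agree on all exposed neurons, and choose a cell in which they differ. Consider the state equal to $x'$ in that cell and to $x$ elsewhere. Every neuron, together with its neighbors, then agrees entirely with $x$ or entirely with $x'$. This state is thus an equilibrium other than $x$ within distance $r$ of $x$, which is impossible. Hence

$$\log_2M\le\text{number of exposed neurons}.\tag{3}$$

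Take the cells to be cubes of side $h=\lfloor r^{1/D}\rfloor$ in a uniformly shifted grid. If the longest connection of neuron $i$ has length $\rho_i$, the neuron is exposed with probability at most $2D\rho_i/h$. Therefore

$$\log_2M\le\frac{4D}{r^{1/D}}\sum_i\rho_i.\tag{4}$$

In a nested network, $\sum_i\rho_i\le\sum_p(N/b_p^D)K^{1/D}b_p\le2NK^{1/D}$. Since also $M\le2^N$, part (i) follows.

Suppose next that the network is *purely branching*: whenever $K^p\le N$, it divides into cells of $K^p$ neurons with at most one exposed neuron each. For $K\ge2$ and $r\le N$, taking the largest $p$ with $K^p\le r$ in (3) gives

$$\log_2M\le KN/r.\tag{5}$$

For fixed $K$ and growing $r$, such networks fall short of part (ii).

Finally, suppose that all subnetworks lie in the lowest layer, that $T$ is integral, and that there are two $r$-memories $x\ne x'$. Round the thresholds up to integers, which does not affect (1). A change from $+1$ to $-1$ then lowers $E$ by at least 2.

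Let $\Delta$ be the set where $x$ and $x'$ differ, and let $U$ be its intersection with a grid cube. Write $x^U$ for $x$ inverted on $U$. Each neuron of $U$ changes from $+1$ to $-1$ during the retrieval of $x$ from $x^U$ or of $x'$ from $x'^U$. Thus

$$2|U|\le E(x^U)-E(x)+E(x'^U)-E(x')=4\sum_{i\in U,\ j\in\Delta\setminus U}T_{ij}x_ix_j.$$

Sum over the cubes and average over the shift. A neuron has at most $3^DK$ connections, each cut with probability at most $DK^{1/D}/h$. It follows that

$$\max_{i,j}|T_{ij}|\ge\frac{\lfloor r^{1/D}\rfloor}{2D\,3^DK^{1+1/D}}.\tag{6}$$

For fixed $K$, these networks need polynomially growing weights even to hold two memories.

### 3.2 Local Rules Executed by Neurons

Let $H$ be a connected graph of bounded degree. A *local system* on $H$ has three ingredients.

- **Variables** sit at vertices and take finitely many values. An assignment to all of them is a *configuration* $\xi$.
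- **Rules** each inspect a set of variables. On certain assignments a rule is *enabled* and prescribes new values for some of those variables. Applying an enabled rule is a *move*.
- A **potential** $\Phi(\xi)=\sum_W\phi_W(\xi|_W)$ has integer terms depending on sets $W$ of variables, called *windows*. Every move, from every configuration, must lower it.

The number of values of a variable, the diameters of windows and inspected sets, and the numbers of variables, rules and windows meeting a vertex are bounded by constants. The *height* of the system is $1+\max|\phi_W|$. A configuration is *final* if no rule is enabled. A *fault* is an arbitrary change of one variable, and a *run* is a finite sequence of moves and faults.

We construct a network that follows a given local system. Computation by symmetric networks with graded weights is classical [12, 13]. The additional property needed here is that each wrong neuron in a probe causes only $O(1)$ faults.

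**Neurons.** Make each single variable a window, with a zero term if necessary. Enlarge the inspected set of each rule to include every window containing a variable that it may rewrite. Then split the rule according to its enabling assignments. A rule is now a triple $(U,\alpha,\beta)$, replacing the assignment $\alpha$ on $U$ by $\beta\ne\alpha$.

Call a neuron *active* in state $+1$, and write $y=(1+x)/2$. There are two kinds of neurons.

- For each window $W$ and assignment $\pi$ on it, a *pattern neuron* $u_{W,\pi}$ *occupies* $W$ and *asserts* $\pi$.
- For each rule, two *twin rule neurons* $g,g'$ occupy all windows contained in $U$. They assert $\alpha$ and $\beta$, respectively.

A neuron thus asserts values for exactly the variables in the windows it occupies. Two distinct neurons that are not twins *conflict* if they assert different values for a variable, or if both are rule neurons occupying a common window. Let $X(\xi)$ be the state whose active neurons are exactly the $u_{W,\xi|_W}$.

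**Energy.** Let $\nu_W$ count the active neurons occupying $W$. Introduce the nonnegative *penalty terms*

$$y_iy_j\quad\text{for each conflicting pair},\qquad\tfrac12(\nu_W-1)(\nu_W-2)\quad\text{for each window}.$$

Color these terms with boundedly many positive integers so that terms sharing a neuron get different colors, and all conflict colors exceed all window colors. Give a term of color $k$ the weight $A_0^k$, where the integer constant $A_0$ exceeds all values of the terms. Let $P$ be the weighted sum. If a flip changes any term, the changed term of highest color determines the sign of the change in $P$. A flip that changes no term is called *neutral*.

For each window $W$, choose an integer polynomial $Q_W$ of degree at most two in the activities of its occupants. Its values on active sets of size one and two can be prescribed freely. Give $\{u_{W,\pi}\}$ the value $A_1\phi_W(\pi)$. For each rule with $W\subseteq U$, put $a=A_1\phi_W(\alpha|_W)$ and $b=A_1\phi_W(\beta|_W)$. Writing $u_\alpha,u_\beta$ for the corresponding pattern neurons of $W$, prescribe

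$$\begin{array}{c|ccccccc}
\text{active set}&\{u_\alpha\}&\{u_\alpha,g\}&\{g\}&\{g,g'\}&\{g'\}&\{g',u_\beta\}&\{u_\beta\}\\\hline
Q_W&a&a-1&a-2&a-3&b+2&b+1&b
\end{array}\tag{7}$$

All remaining sets of size at most two get the value zero. Let $Q=\sum_WQ_W$.

Each step to the right in (7) lowers $Q_W$, except possibly the *commit* step from $\{g,g'\}$ to $\{g'\}$. A rule that occupies $k$ windows changes no term of $\Phi$ outside them. A commit in all $k$ windows therefore changes $Q$ by at most $-A_1+5k$. Choose the integer constant $A_1$ to make this negative for every rule.

Take an integer $A_2$ exceeding the largest change of $Q$ under one flip. Then $4(A_2P+Q)$ has the form (2), up to an additive constant, with integer weights and thresholds bounded by a constant times the height. Two neurons interact only if they assert values for a common variable. Placing each neuron beside one of its variables gives boundedly many neurons per vertex, each with boundedly many connections of bounded length in $H$.

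**Neutral flips.** Suppose that the flip of neuron $i$ is neutral. Then $i$ conflicts with no active neuron. Also, each window it occupies has exactly one other active occupant, because raising $\nu_W$ by one changes the window term by $\nu_W-1$.

If $i$ is a pattern neuron, that occupant is a rule neuron agreeing with it. If $i$ is a rule neuron with an active twin, the occupant is the twin in every window. If its twin is inactive, the occupant is the agreeing pattern neuron in every window. In all cases, the flip makes the same step of (7) in every window occupied by $i$. It lowers the energy if the step is to the right, and raises it otherwise.

Every flip therefore changes the energy, and (1) flips a neuron exactly when doing so lowers the energy. In particular, $P$ never increases during retrieval.

**Equilibria.** Suppose first that $P>0$. If two active neurons conflict, turning off one of them lowers $P$. Otherwise each window holds at most one active pattern neuron and one pair of active twins, so some window has $\nu_W=3$ or $\nu_W=0$.

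If $\nu_W=3$, turning off its pattern neuron lowers $P$. If $\nu_W=0$, all active assertions about variables of $W$ agree. Indeed, only twins can disagree, and twins disagreeing about a variable of $W$ would occupy $W$. Some pattern neuron of $W$ can therefore be turned on without conflict, which lowers $P$.

Suppose now that $P=0$ and some rule neuron is active. There are three cases for its rule.

1. *Only $g$ is active.* If one of its windows has an active pattern neuron, turn that neuron off. Otherwise turn on $g'$. An active neuron conflicting with $g'$ but not with $g$ would assert a rewritten variable, and so would be a second occupant of a window of $g$. Hence no conflict arises.
2. *Both twins are active.* Turn off $g$.
3. *Only $g'$ is active.* If one of its windows has no active pattern neuron, turn on $u_\beta$ there. Any active neuron conflicting with $u_\beta$ would already conflict with $g'$. If all its windows have an active pattern neuron, turn off $g'$.

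Each of these flips is a neutral step to the right. An equilibrium therefore has $P=0$ and no active rule neuron, so it equals some $X(\xi)$. At $X(\xi)$, the only flips that lower the energy turn on the neuron $g$ of an enabled rule.

**Trajectories.** Order the neurons so that each $g$ precedes its twin $g'$. In any network state, read a variable $v$ from the first active occupant of the window $\{v\}$, using a default value if there is none. A neutral step to the right leaves this reading unchanged unless it is a commit. A commit changes the reading on $U$ from $\alpha$ to $\beta$ and changes nothing else, so it is a move.

A probe within distance $e$ of $X(\xi)$ has $P=O(e)$, and its reading differs from $\xi$ in $O(e)$ variables. Each non-neutral flip during retrieval lowers $P$ by at least one and changes the reading of $O(1)$ variables. Counting all these differences as faults gives the following conclusion.

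**Lemma 1.** *The equilibria of this network are exactly the states $X(\xi)$ with $\xi$ final. Every retrieval from within distance $e$ of $X(\xi)$ ends at some $X(\xi')$, where $\xi'$ is final and is reached from $\xi$ by a run with $O(e)$ faults.*

### 3.3 Safe Ordering of Moves

Suppose that the rules of a local system are divided into *fast* and *slow* ones. A configuration is *calm* if no fast rule is enabled. A slow move is *premature* if it is made from a configuration that is not calm. We add a scanning mechanism that limits the number of premature moves. It is in the spirit of Dijkstra's self-stabilizing token [14], but it must also lower a potential.

Walk twice around a spanning tree of $H$, listing the slow rules on the first tour and the fast rules on the second. Insert rules that are never enabled wherever needed to keep consecutive entries within bounded distance. This gives rules $1,\dots,m$, with $m=O(|H|)$.

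Beside rule $t$ put a variable $s_t\in\{0,1,2\}$, and fix $s_0=0$, $s_{m+1}=1$. Replace the original rules by the following, for $1\le t\le m$.

- *Scan.* If $(s_t,s_{t+1})=(0,1)$ and rule $t$ is disabled, set $s_t=1$.
- *Fire.* If $(s_t,s_{t+1})=(0,1)$ and rule $t$ is enabled, apply it and set $s_t=2$.
- *Alarm.* If $s_t=1$, and rule $t$ is enabled or $s_{t+1}=2$, set $s_t=2$.
- *Return.* If $(s_{t-1},s_t)=(0,2)$, set $s_t=0$. If also $t<m$ and $s_{t+1}=1$, set $s_{t+1}=2$ in the same move.

**Potential.** Let $\Psi_1$ count the enabled original rules $t$ with $s_t=1$. Let $\Psi_2=\sum_{t=0}^m\psi_t(s_t,s_{t+1})$, where

$$\psi_t(0,1)=t,\qquad\psi_t(0,2)=2m+1-t,\qquad\psi_t(1,2)=2m+1+t,$$

and all other values are zero. Firing lowers $\Phi$. The other moves preserve $\Phi$ and do not raise $\Psi_1$, and an alarm at an enabled rule lowers $\Psi_1$. Each remaining move lowers $\Psi_2$:

- a scan removes a term $t$ and creates at most $t-1$;
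- an alarm removes $2m+1+t$ and creates at most $2m+t$;
- a return removes $2m+2-t$ and creates at most $2m+1-t$.

A move changes $\Psi_1$ by $O(1)$ and $\Psi_2$ by $O(m)$. Hence $A_3\Phi+A_4\Psi_1+\Psi_2$ is a potential for suitable integers $A_3,A_4=O(m)$.

**Final configurations.** Call $t\in\{0,\dots,m\}$ a *head* if $s_t=0$ and $s_{t+1}\ne0$. A head always exists. It is *scanning* if $s_{t+1}=1$. Every head enables a move, except a scanning head at 0. In a final configuration, therefore, $s_1=1$ and none of $s_1,\dots,s_m$ is zero. Since no alarm is enabled, all of them equal 1 and every original rule is disabled. Conversely, such a configuration is final.

**Premature moves.** A scanning head $t$ is *unsound* if some original rule numbered above $t$ is enabled. Give weight 2 to each scanning head other than the rightmost head. Give the rightmost head weight 1 if it is scanning and unsound. All other heads get weight zero. Let $Z$ be the total weight, which is zero in a final configuration.

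A move can shift a head by one place or destroy it, but cannot create an additional head. If the rightmost head is destroyed, the weight of the one that becomes rightmost does not increase. The individual moves act as follows.

- A scan preserves the soundness or unsoundness of its head, if the head survives.
- An alarm can only make a head stop scanning.
- A return produces a scanning head only at $m$, where it is rightmost and sound.
- A firing destroys its head or makes it stop scanning. If that head is not rightmost, weight 2 is lost and the rightmost head gains at most 1. If it is rightmost, its weight is lost and no other weight increases.

Thus no move raises $Z$. A premature move is fired by an unsound head, so it lowers $Z$ by at least one. With $k$ scanning heads we have $2k-2\le Z\le2k$. A fault raises $k$ by at most one, and hence raises $Z$ by at most four. We have proved the following.

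**Lemma 2.** *The modified system is local, and its height is $O(|H|)$ times the original height. Its final configurations are the original final configurations with $s_1=\dots=s_m=1$. A run with $F$ faults starting from one of them induces a run of the original system with at most $F$ faults and at most $4F$ premature moves.*

### 3.4 Error Correction in a Block

**The code.** We use an expander code and the correction criterion of Sipser and Spielman [15], and include the short arguments needed.

For $n\ge32$, take eight groups of $\lfloor n/32\rfloor$ *checks*. Let each index $i\in\{1,\dots,n\}$ join one uniformly random check in each group, independently. Write $\Gamma(B)$ for the set of checks meeting a set $B$ of indices.

If $|B|=k$ and $|\Gamma(B)|\le6k$, at least $2k$ of the $8k$ choices made by $B$ repeat an earlier one. Each choice does so with conditional probability at most $64k/n$. The probability that such a $B$ exists is at most

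$$\binom nk2^{8k}(64k/n)^{2k}\le(3\cdot2^{20}k/n)^k.$$

With $\gamma=2^{-24}$, the sum over $1\le k\le\gamma n$ is less than one. We may therefore fix checks satisfying

$$|\Gamma(B)|>6|B|\qquad\text{whenever }1\le|B|\le\gamma n.\tag{8}$$

Discard empty checks, and split each of the others into as few pieces of at most 32 members as possible. This preserves (8) and leaves at most $n/4+8n/32=n/2$ checks. Each index still belongs to exactly eight.

A word $z\in\{0,1\}^n$ *violates* a check if its sum over that check is odd. There are at least $2^{n/2}$ *codewords*, which violate no check. Two consequences of (8) will be used.

**(a)** If $z$ differs from a codeword on a nonempty set $B$ with $|B|\le\gamma n$, some index belongs to at least five violated checks. Indeed, at least $2|\Gamma(B)|-8|B|>4|B|$ checks meet $B$ exactly once.

**(b)** If $2|B_0|\le\gamma n$, there is a set $B\supseteq B_0$ with $|B|\le2|B_0|$ such that each index outside $B$ belongs to at most four checks of $\Gamma(B)$. This is clear for empty $B_0$. Otherwise add offending indices one at a time, each bringing at most three new checks. After $|B_0|$ additions, $2|B_0|$ indices would meet at most $11|B_0|$ checks, contrary to (8).

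**The variables.** Form a graph $G$ on nodes $1,\dots,n$, and assign distinct nodes to the checks. Join $i$ to $i+1$ cyclically. Join the node of each check to its members, and join consecutive members of each check. Omit loops and repeated edges. Then $G$ is connected and has bounded degree. For $\ell\ge2$, obtain $H$ by replacing each edge with a *wire* of $\ell$ edges. The system on $H$ has three kinds of variables.

*Registers.* Register $i$ has cells $w_i(t)\in\{0,1,\circ\}$ for $-\ell<t<\ell$, with fixed end values $w_i(-\ell)=1$ and $w_i(\ell)=0$. Cell $t$ lies on the wire from $i$ to $i+1$, at distance $|t|$ from $i$. The *mass* $\mu_i$ is the number of its $2\ell-1$ cells that equal 1. The *output* $z_i$ is 0 if $w_i(0)=0$, and 1 otherwise.

*Tracks.* Each check has its own track, a path running along the wires through its members in order. Its vertex at member $i$ is a *port* of $i$. Every edge of a track carries a bit. A track vertex is *charged* if the sum of its incident edge bits, plus $z_i$ when it is a port of $i$, is odd. The number of charges on a track is odd exactly when its check is violated by $z$. These charges will supply the energy needed to change an output.

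*Gates.* A gate is a variable with a prescribed function of nearby variables. It is *inconsistent* if its value differs from that function. An acyclic circuit of gates computes the following from $z$:

- the parity of each check;
- the bit $f_i$, equal to 1 when $i$ belongs to at least five violated checks;
- the *goal* $d_i=z_i\oplus f_i$;
- the *target* of each check, which is its least member with $f_i=1$, or its least member if there is none.

Values travel along wires through chains of copying gates. Such chains also put a copy of $d_i$ beside every cell of register $i$, and a copy of each target at every vertex of its track. Apart from copying chains of length $O(\ell)$, the circuit has bounded depth and fan-out. Hence the number $\omega$ of directed paths starting at a given gate, including the trivial path, is $O(\ell)$.

**The rules.** There are three kinds of fast rules.

- *Sorting.* On positions $(t,t+1)$ of a register, apply
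$$(0,1)\to(1,\circ),\qquad(\circ,1)\to(1,\circ),\qquad(\circ,0)\to(0,0).$$
The last rule may read the fixed end value $w_i(\ell)=0$.
- *Evaluation.* An inconsistent gate takes the value of its function.
- *Transport.* Suppose that $v$ is charged and is not the port named by its copy of the target. Let $v'$ be the next track vertex toward that port. If the target copies at $v$ and $v'$ agree, complement the bit on $vv'$.

Sorting preserves mass, and serves to bring the majority value to the center. A similar use of sorting appears in density classification by cellular automata [16].

There are two kinds of slow rules. Both require $w_i(t-1)=1$, $w_i(t+1)=0$ and $w_i(t)\ne\circ$, and both complement the cell $w_i(t)$.

- *Drift* applies when $t\ne0$ and the cell differs from its copy of the goal.
- *Switch* applies when $t=0$ and at least five of the eight ports of $i$ are charged.

**The potential.** Define five sums of local terms:

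- $\Phi_1$ sums $\ell+t$ over all cells with $w_i(t)=0$ and $w_i(t+1)\ne0$.
- $\Phi_2$ sums $\ell-t$ over all cells with $w_i(t)=\circ$.
- $\Phi_3$ counts the charges.
- $\Phi_4$ sums $\omega$ over the inconsistent gates.
- $\Phi_5$ sums the track distances from the charges to their locally named ports, and adds the number of noncentral cells that differ from their goal copies.

Every move lowers one of these without raising an earlier one. The first sorting rule removes the term of $\Phi_1$ at $t$ and can create only the smaller term at $t-1$. The other sorting rules create no term of $\Phi_1$ and lower $\Phi_2$. All remaining moves preserve $\Phi_1$ and $\Phi_2$. For the slow moves, this follows from the conditions on the two neighboring cells.

A switch removes at least five charges and creates at most three, so it lowers $\Phi_3$. Evaluation preserves $\Phi_3$ and lowers $\Phi_4$, because the weight of a gate exceeds the total weight of the gates that read it. Transport either removes two charges, or preserves $\Phi_3,\Phi_4$ and lowers $\Phi_5$. Drift leaves $z$ unchanged, so it preserves $\Phi_3,\Phi_4$ and lowers $\Phi_5$.

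Each term is $O(\ell)$, and a move affects boundedly many terms. Hence $\sum_{j=1}^5A_5^{5-j}\Phi_j$ is a potential for a suitable integer $A_5=O(\ell)$. The system is local, with height $O(\ell^5)$.

**Calm and final configurations.** In a calm configuration no register contains $\circ$, since its last such cell would enable sorting. No register contains the pair $(0,1)$ either. Each therefore has the form $1\cdots10\cdots0$, and

$$z_i=1\quad\Longleftrightarrow\quad\mu_i\ge\ell.\tag{9}$$

All gates have their intended values, and a charge can lie only at the target port of its track. A satisfied check thus has no charge, and a violated check has exactly one, at its target.

Suppose that the configuration is final and some $f_i$ equals 1. Take the least such $i$. It is the target of all its violated checks, so at least five of its ports are charged. Also $d_i=1-z_i$. If $z_i=1$, the last 1 of its register lies at some $t\ge0$ and enables a drift or a switch. If $z_i=0$, the same is true of its first 0, which lies at some $t\le0$. Both cases contradict finality.

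Thus all $f_i$ vanish in a final configuration, and $d_i=z_i$. Since no drift is enabled, every cell of register $i$ equals $z_i$. If $z$ is a codeword, there are no charges, and this determines the edge bits successively along each track. Conversely, these choices give a final configuration. Each codeword $z$ therefore has exactly one final configuration $\xi(z)$.

**Recovery.** Suppose that a run starts at $\xi(z^*)$ for a codeword $z^*$. Suppose also that it has at most $F$ faults and at most $4F$ premature moves, where

$$10F\le\gamma n\ell.\tag{10}$$

Call these events *disturbances*. Each changes the mass of at most one register, by at most one. Let $B_0$ consist of the registers whose mass is changed by at least $\ell$ disturbances during the whole run. Then $|B_0|\le5F/\ell\le\gamma n/2$. Let $B$ be the set supplied by (b).

We claim that, for every $i\notin B$ and at every time, the deviation

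$$|\mu_i-(2\ell-1)z_i^*|\tag{11}$$

is at most the number of disturbances that have changed $\mu_i$ so far. In particular, it is less than $\ell$.

The proof is by induction along the run. The deviation starts at zero, fast moves preserve it, and a disturbance raises it by at most one. It remains to consider a slow move on a register $i\notin B$ from a calm configuration. By the induction hypothesis and (9), $z$ agrees with $z^*$ outside $B$. All violated checks therefore lie in $\Gamma(B)$, and at most four of them contain $i$. It follows that $i$ cannot switch and that $d_i=z_i^*$. The move is a drift toward $z_i^*$, which lowers (11). This proves the claim.

If the run ends in a final configuration, its output differs from $z^*$ only within $B$, and $|B|\le\gamma n$. Since all $f_i$ vanish, (a) gives $z=z^*$. The run thus ends at $\xi(z^*)$.

Now modify this system by Lemma 2 and realize the result by Lemma 1. A probe with $e$ errors gives a run with $F=O(e)$ faults. Condition (10) holds when $e\le\delta n\ell$, for a sufficiently small absolute constant $\delta\in(0,1)$. Since $|H|=O(n\ell)$, we obtain the following.

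**Lemma 3.** *For all $n\ge32$ and $\ell\ge2$ there is a network with at least $2^{n/2}$ equilibria, each retrieved from any $\lfloor\delta n\ell\rfloor$ or fewer errors under every update order. It has $O(1)$ neurons at each vertex of $H$, each with $O(1)$ connections of length $O(1)$ in $H$. Its weights and thresholds are integers of magnitude $O(n\ell^6)$.*

We call this network a *block*.

### 3.5 Placement in the Pattern Field

Suppose that $n=\lambda^D\ell^{D-1}$ for a positive integer $\lambda$. Identify the nodes of $G$ with

$$\{0,\dots,\ell-1\}^{D-1}\times\{1,\dots,\lambda^D\}.$$

Place them on the bottom face of the grid $\{0,\dots,\ell-1\}^D$ according to their first $D-1$ coordinates. The edges of $G$ divide into boundedly many matchings, each defining a permutation of the nodes. We route these permutations by the classical method of rearrangeable networks [17].

A permutation of a product of $k$ finite sets is a composition of $2k-1$ permutations, called *stages*, each changing only one specified coordinate. To see this, write the product as $I\times J$, where $I$ is one factor. For each element, join its $J$-coordinate to that of its image in a second copy of $J$. This bipartite multigraph is $|I|$-regular, so by König's theorem its edges can be properly colored by the elements of $I$. First change each element's $I$-coordinate to its color. Then correct the $J$-coordinates within all colors simultaneously, by induction. Finally correct the $I$-coordinates.

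A stage changing the last node coordinate needs no motion in the grid. In a stage changing a spatial coordinate, a route whose coordinate has value $j$ climbs to height $j$ and crosses to the new value. It then climbs to the top and descends to the bottom.

In one stage, a vertical line is used only by the routes that begin or end at its foot. A horizontal line at height $j$ is used only by those that begin below its position $j$. Over all stages and matchings, each grid point is therefore visited $O(\lambda^D)$ times. Every route has between $\ell$ and $O(\ell)$ steps. Put the vertices of each wire at distinct, nearly equally spaced steps of its route. Each grid point now holds $O(\lambda^D)$ neurons, and connected neurons lie at grid distance $O(1)$.

Expand each grid point into a cube of side $O(\lambda)$, large enough to give its neurons separate sites. For some integer $A$ depending only on $D$, the block fits in a cube of side $A\lambda\ell$ and its connections have length at most $A\lambda$.

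To form subnetworks, take $D+1$ partitions of the field into cubes of side $(D+1)A\lambda$, truncated at the boundary. Shift the $j$th partition by $jA\lambda$ in every coordinate, for $0\le j\le D$. In each coordinate, a connection of length at most $A\lambda$ is cut by at most one partition. Some partition therefore does not cut it at all. These cubes contain every connection, and each neuron belongs to at most $D+1$ of them.

It remains to choose the parameters. Put $K_0=((D+1)A)^D$ and

$$R=\left\lceil(r/\delta)^{1/D}\right\rceil,\qquad
\lambda=\min\left\{R,\left\lfloor\frac{K^{1/D}}{(D+1)A}\right\rfloor\right\},\qquad
\ell=32\left\lceil\frac R\lambda\right\rceil.$$

For $K\ge K_0$ we have $\lambda\ge1$, and the cubes are admissible subnetworks of the lowest layer. Also $n\ge32$ and $R\le\lambda\ell\le64R$. Since $\delta n\ell=\delta(\lambda\ell)^D\ge r$, a block corrects any $r$ errors.

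If $r/N$ is below a sufficiently small constant, then $A\lambda\ell\le L$, and the field holds at least $N/(2A\lambda\ell)^D$ disjoint blocks. Give each unused neuron threshold 1 and no connections, so that it becomes $-1$ when updated. The blocks operate independently, and every choice of one stored state per block is an $r$-memory. Therefore

$$\log_2M\ge\frac N{(2A\lambda\ell)^D}\cdot\frac{\lambda^D\ell^{D-1}}2
=\frac N{2(2A)^D\ell}\ge cN\min\{1,(K/r)^{1/D}\}.\tag{12}$$

The weights and thresholds are $O(n\ell^6)=O(r^{1+5/D})=O(r^4)$. This completes the proof of the theorem. ∎

### 3.6 On Subpatterns, Random Errors and Wiring

The network just constructed corrects $r$ errors in every block simultaneously. It also has three further properties.

**Prescribed subpatterns.** As in [2], given subpatterns can be combined freely. The code of a block is linear, so it takes all possible values on some set of at least $n/2$ indices. For each such index $i$, let two subpatterns of length $\ell$ be given. Add $\ell$ gates along register $i$, each reading a copy of $d_i$ and producing one bit of the subpattern that $d_i$ selects. No gate reads these new gates, so the preceding bounds persist with adjusted constants.

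In a memory, $d_i=z_i$, and the neuron $u_{\{v\},1}$ displays the value of gate $v$. We thus obtain $\Omega(N/\ell)$ disjoint groups of $\ell$ neurons, located along the wires. Every choice of one of the two prescribed subpatterns in each group extends to an $r$-memory.

**Random errors.** Suppose that $K\ge K_0$ and $N$ is large, and take $r=\lceil2\log_2N\rceil$. A block has at most $C_1r$ neurons, for an integer $C_1$ depending only on $D$. If each neuron is inverted independently with probability $p\le1/(6C_1)$, a given block has more than $r$ errors with probability at most

$$\binom{C_1r}{r}p^r\le(3C_1p)^r\le N^{-2}.$$

Each stored pattern is therefore recovered exactly, under all update orders, with probability at least $1-1/N$. For fixed $K$, the information rate is of order $(\log N)^{-1/D}$. We do not claim that this rate is optimal for random errors.

**Wire length.** Inequality (4) does not require nesting. Any network on the field with total connection length $\Lambda$ has $\sum_i\rho_i\le2\Lambda$, and hence $\log_2M\le8D\Lambda/r^{1/D}$. The construction has $\Lambda=O(N\lambda)$, while (12) gives $\log_2M=\Omega(N\lambda/r^{1/D})$. Its number of stored bits is thus optimal, up to a constant factor, among all networks that use no more wire.

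## 4 Examples

Consider a register with $\ell=3$ that stores the bit 1, and suppose that its central cell is inverted. Its output is then wrong, although its mass still indicates the right value. Sorting gives

$$11011\ \to\ 111{\circ}1\ \to\ 1111{\circ}\ \to\ 11110.$$

The output is now correct and the mass is unchanged. Once the other fast rules have finished, the goal is 1, and one drift restores $11111$. Without the mechanism of Section 3.3, a false goal could first have been used for many drifts in a long register.

Next consider a planar field with fixed $K\ge K_0$. The table compares the numbers of stored bits given by (5) and by the theorem.

| Errors corrected | Purely branching networks | Optimal nested networks |
|---|---|---|
| $r\approx\log N$ | $O(N/\log N)$ | $\Theta(N/\sqrt{\log N})$ |
| $r\approx\sqrt N$ | $O(\sqrt N)$ | $\Theta(N^{3/4})$ |
| $r=\lfloor cN\rfloor$ | $O(1)$ | $\Theta(\sqrt N)$ |

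These comparisons are asymptotic. The constants have not been optimized and are far from practical.

## 5 Conclusion

With thresholds, overlapping subnetworks and designed weights, the optimal number of bits that a nested network can protect against $r$ arbitrary errors is $\Theta(N\min\{1,(K/r)^{1/D}\})$, for $D\ge2$, $K\ge K_0$ and $r\le cN$. The upper bound uses only the separation of equilibria. Requiring the network to perform the correction itself, under any update order, therefore costs only a constant factor in stored information.

Two questions remain. We do not know whether the same order is attainable with all thresholds zero. Nor do we know the least possible growth of the integer weights in part (ii), which for fixed $K$ lies between the orders $r^{1/D}$ and $r^{1+5/D}$.
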